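# Dataset Policy Gradients without Diffusion Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do per-example metagradient rewards move a synthetic data generator in nearly the right direction? Thrush et al. (2026) bound the bias of their Dataset Policy Gradient by $O(\eta^{1/4}B^{-1/2}+\sqrt{\eta T})$, using stochastic differential equations (SDEs) to model training. We give an elementary proof. When $T$ counts training steps, as in their statement, the bound follows from Taylor's theorem and the length of an SGD step. When $T$ is the continuous training time, as in their proof, one coupling and one mean-square recursion suffice. They give the sharper rate $O((\eta/B)^{1/3})$ at fixed $T$. Neither argument needs a convex loss or a nondegenerate gradient covariance.

## 1 Introduction

A synthetic data generator can be trained by reinforcement learning, but the natural reward is costly: a model must be trained on an entire generated dataset to produce one number. The Dataset Policy Gradient (DPG) of Thrush et al. (2026) instead rewards each example with the derivative of the final metric with respect to that example's loss weight. Their main theorem bounds the resulting bias when the target model is trained by stochastic gradient descent (SGD). How much machinery does this guarantee need?

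The problem is to compare two training runs. One samples its data from a perturbed generator, and the other reweights data from the current generator. The original proof replaces each run by an SDE, using an approximation theorem of Fontaine et al. (2021), and compares the SDEs with Itô's formula. It controls their diffusion coefficients through a matrix square-root inequality and a Fisher-information expansion, and then returns to SGD in Wasserstein distance.

We compare the two runs directly. If the generators' parameters are at distance $r$, we can give both runs the same example except with probability $O(r)$. At a common model parameter, the difference between their gradients then has mean zero and variance $O(r)$. Summing these variances over training replaces all of the steps above.

The symbol $T$ has two meanings in the original paper. The theorem speaks of $T$ steps. Its proof treats $T/\eta$ steps and lets a constant depend on the horizon $T$. The second version is the more informative one, because the target model can then move a fixed distance as $\eta\to0$. We prove both.

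## 2 Related Work

**Guarantees for metagradient rewards.** The setting and the theorem are due to Thrush et al. (2026), who compute rewards with the method of Engstrom et al. (2025). We keep two of their ideas. Importance weighting matches the mean gradients of the two runs, and smooth functions with close values have close gradients. The latter is their Lemma 4, a form of Landau's classical inequality, and we prove the case we need. Our contribution is the comparison of values.

**Leave-one-out rewards.** Wu et al. (2026, Section 3.1) give a short derivation of the DPG update. They subtract a leave-one-out baseline and linearize in each example's weight. That derivation does not estimate the remainder, and refers to Thrush et al. for the guarantee. The usual remainder estimate would require second derivatives of the metric and third derivatives of the loss. The theorem does not assume bounds on these, and we do not use them.

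**Coupled SGD runs.** Tracking the distance between two SGD runs is standard in stability analysis (Hardt et al., 2016). Closest to our argument, Faw et al. (2019, Appendix C) apply a total variation coupling to unweighted runs on nearby data distributions. The particular coupling we use is the classical Doeblin splitting (see Lindvall, 1992). An et al. (2020) study how resampling and reweighting can behave differently under SGD. We couple a resampled run to a reweighted one, so that the error introduced at each step is centered.

## 3 Methods

### 3.1 Algorithm

The generator $\pi_\theta$, $\theta\in\mathbb R^d$, is a positive probability mass function or density on examples. A dataset $D=(x_1,\dots,x_{KB})$ consists of independent samples, split into consecutive batches $I_0,\dots,I_{K-1}$ of size $B$. From a fixed initialization $\phi_0$, the learning algorithm computes

$$
\phi_{k+1}=\phi_k-\frac{\eta}{B}\sum_{i\in I_k}w_i\nabla\ell(\phi_k,x_i),
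\qquad \mathcal A(\boldsymbol w,D):=\phi_K. \tag{1}
$$

For a metric $\Phi$, the true objective and its reweighted surrogate are

$$
F(\theta):=\mathbb E_{D\sim\pi_\theta}\big[\Phi(\mathcal A(\boldsymbol 1,D))\big],
\qquad
F'(\theta,p):=\mathbb E_{D\sim p}\big[\Phi(\mathcal A(\pi_\theta/p,D))\big],
$$

where $\pi_\theta/p$ denotes the weights $w_i=\pi_\theta(x_i)/p(x_i)$. The prime is a label, and derivatives of $F'$ act on $\theta$ with $p$ held fixed. The expected DPG update at $\theta_0$ is $\nabla_\theta F'(\theta_0,\pi_{\theta_0})$, so its worst-case bias is

$$
\mathcal E:=\sup_{\theta_0}\big\|\nabla_\theta F(\theta_0)-\nabla_\theta F'(\theta_0,\pi_{\theta_0})\big\|.
$$

### 3.2 Theory

Let $L_\ell$ be the smoothness constant of the training loss.

**Theorem 3.1.** *Under the assumptions of Thrush et al. (Appendix A.1), there is a constant $C$, depending only on the constants in those assumptions, such that for all $\eta>0$ and all integers $B,K\ge1$,*

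$$
\text{(a)}\quad \mathcal E\le C\sqrt{\eta K},
\qquad\qquad
\text{(b)}\quad \mathcal E\le C\left(e^{2L_\ell\eta K}\,\frac{\eta^2K}{B}\right)^{1/3}.
$$

*Consequently,*

$$
\mathcal E=O\big(\eta^{1/4}B^{-1/2}+\sqrt{\eta T}\big), \tag{2}
$$

*both when $T=K$ and when $T=\eta K$. For $T=K$, the implied constant is independent of $T$. For $T=\eta K$, only the constant multiplying the first term depends on $T$.*

The original proof also has a horizon-dependent constant in the first term, which enters through its Lemma 2.

Appendix A contains the complete proof. Part (a) already implies the theorem as printed, and holds because a short run cannot move far. Part (b) captures the cancellation between the two runs.

## 4 Conclusion

The DPG guarantee follows from a direct comparison of two discrete training runs. The comparison also shows that, with the horizon $\eta K$ and the regularity constants fixed, the bias vanishes if either $\eta\to0$ or $B\to\infty$, even for nonconvex losses. Like the original theorem, our result concerns SGD and leaves the case of Adam open.

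## References

J. An, L. Ying, and Y. Zhu. Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients. arXiv:2009.13447, 2020.

L. Engstrom et al. Optimizing ML training with metagradient descent. arXiv, 2025.

M. Faw, R. Sen, K. Shanmugam, C. Caramanis, and S. Shakkottai. Mix and Match: An optimistic tree-search approach for learning models from mixture distributions. arXiv:1907.10154, 2019.

X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

T. Thrush, S. M. Park, H. Brunborg, L. Bailey, M. Roed, N. Band, C. Potts, and T. Hashimoto. Synthetic data for any differentiable target. arXiv:2604.08423, 2026.

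J. Wu, M. Shtepel, T. Liu, Y. Huang, K. Grimes, S. H. Cen, Z. S. Wu, and A. Ilyas. Programming model behavior with metagradient-optimized data. arXiv:2612.11947, 2026.

## A Proofs

### A.1 Assumptions

We keep the numbering of Thrush et al. We omit A6, A7 and the convexity in A5, which we do not need.

- **A1, A2 (policy).** $\|\nabla_\theta\log\pi_\theta\|\le G_1$ and $\|\nabla^2_\theta\log\pi_\theta\|_{op}\le G_2$, where we take $G_1>0$.
- **A3 (metasmoothness).** The expected metric after weighted training has a Hessian in $\theta$ of operator norm at most $G_3$.
- **A4 (SGD).** $\mathcal A$ returns the last iterate of (1).
- **A5 (loss).** For every $x$, the gradient $\nabla\ell(\cdot,x)$ is $L_\ell$-Lipschitz and has norm at most $Q$.
- **A8 (metric).** $\Phi$ is $L_\Phi$-Lipschitz and $|\Phi|\le\Phi_{\max}$.

We use A2 and A3 only through the bounds

$$
\|\nabla_\theta^2F(\theta)\|_{op},\ \ \|\nabla_\theta^2F'(\theta,\pi_{\theta_0})\|_{op}\ \le\ L:=\max\{G_3,\ \Phi_{\max}(G_1^2+G_2)\}. \tag{3}
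$$

Thrush et al. write A3 as a bound on $\nabla^2_\theta\,\mathbb E_{D\sim\pi_\theta}[\Phi(\mathcal A(\boldsymbol w,D))]$ and take it to be the Hessian bound for $F'$. We do the same. The bound for $F$ is the case $\boldsymbol w=\boldsymbol 1$.

Alternatively, one may apply A1 and A2 to the law of the whole dataset, as they do. The bound for $F$ then follows from

$$
\nabla^2F=\mathbb E\Big[\Phi(\mathcal A(\boldsymbol 1,D))\big(\nabla^2\log\pi_\theta(D)+\nabla\log\pi_\theta(D)\,\nabla\log\pi_\theta(D)^\top\big)\Big].
$$

Below we need A1 only for single examples. The dataset version implies this by taking $D=(x,\dots,x)$, so the proof covers both readings.

Throughout, fix $\theta_0$ and write

$$
p:=\pi_{\theta_0},\qquad H(\theta):=F(\theta)-F'(\theta,p).
$$

### A.2 Lemma 1

**Lemma 1.** *Let $r>0$. If $|H(\theta)|\le cr^2$ whenever $\|\theta-\theta_0\|=r$, then $\|\nabla H(\theta_0)\|\le(c+L)r$.*

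*Proof.* All weights equal $1$ at $\theta_0$, so $H(\theta_0)=0$. Choose a unit vector $u$ with $\langle\nabla H(\theta_0),u\rangle=\|\nabla H(\theta_0)\|$. Since $\|\nabla^2H\|_{op}\le2L$ by (3), Taylor's theorem gives

$$
r\|\nabla H(\theta_0)\|\le H(\theta_0+ru)+Lr^2\le(c+L)r^2. \qquad\blacksquare
$$

### A.3 Lemma 2

**Lemma 2.** *If $r:=\|\theta-\theta_0\|$ satisfies $0<r\le1/G_1$, then*

$$
\text{(a)}\quad |H(\theta)|\le4L_\Phi Q\,\eta K,
\qquad
\text{(b)}\quad |H(\theta)|\le7L_\Phi Q\left(G_1r\,e^{2L_\ell\eta K}\,\frac{\eta^2K}{B}\right)^{1/2}.
$$

*Proof.* Put $w(x):=\pi_\theta(x)/p(x)$. By A1, $|\log w|\le G_1r\le1$. Hence

$$
e^{-G_1r}\le w\le3,\qquad |w-1|\le2G_1r. \tag{4}
$$

(a) The unweighted run ends within $Q\eta K$ of $\phi_0$, and the weighted run ends within $3Q\eta K$ of $\phi_0$. The claim follows because $\Phi$ is $L_\Phi$-Lipschitz.

(b) We first couple the examples. By (4), we can write $\pi_\theta=e^{-G_1r}p+(1-e^{-G_1r})q$ for a probability distribution $q$. Draw $x\sim p$. Using an independent coin, set $y=x$ with probability $e^{-G_1r}$, and otherwise draw $y\sim q$. Then $y\sim\pi_\theta$ and $\Pr(y\ne x)\le G_1r$.

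For a fixed $\phi$, consider

$$
\zeta:=\nabla\ell(\phi,y)-w(x)\nabla\ell(\phi,x).
$$

Its two terms have the same mean, since $wp=\pi_\theta$. By (4), its norm is at most $2G_1rQ$ when $y=x$, and is always at most $4Q$. Therefore

$$
\mathbb E\zeta=0,\qquad
\mathbb E\|\zeta\|^2\le(2G_1rQ)^2+16Q^2G_1r\le20Q^2G_1r. \tag{5}
$$

Now take independent copies $(x_i,y_i)$ of this pair. Let $\phi_k$ be the unweighted run on the $y_i$, and let $\phi'_k$ be the run on the $x_i$ with weights $w(x_i)$. Thus $H(\theta)=\mathbb E[\Phi(\phi_K)-\Phi(\phi'_K)]$. The difference $\Delta_k:=\phi_k-\phi'_k$ satisfies $\Delta_0=0$ and $\Delta_{k+1}=\Delta_k-\eta(a_k+\xi_k)$, where

$$
\begin{aligned}
a_k&:=\frac1B\sum_{i\in I_k}\big[\nabla\ell(\phi_k,y_i)-\nabla\ell(\phi'_k,y_i)\big],\\
\xi_k&:=\frac1B\sum_{i\in I_k}\big[\nabla\ell(\phi'_k,y_i)-w(x_i)\nabla\ell(\phi'_k,x_i)\big].
\end{aligned}
$$

By A5, $\|a_k\|\le L_\ell\|\Delta_k\|$. Given the earlier batches, $\phi'_k$ and $\Delta_k$ are fixed, and $\xi_k$ is an average of $B$ independent copies of $\zeta$ at $\phi=\phi'_k$. So (5) gives $\mathbb E\langle\Delta_k,\xi_k\rangle=0$ and $\mathbb E\|\xi_k\|^2\le20Q^2G_1r/B$. Expanding the square,

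$$
\begin{aligned}
\mathbb E\|\Delta_{k+1}\|^2
&\le\mathbb E\Big[\|\Delta_k\|^2-2\eta\langle\Delta_k,a_k\rangle+2\eta^2\|a_k\|^2+2\eta^2\|\xi_k\|^2\Big]\\
&\le e^{2L_\ell\eta}\,\mathbb E\|\Delta_k\|^2+40Q^2G_1r\,\frac{\eta^2}{B},
\end{aligned} \tag{6}
$$

where we used $1+2t+2t^2\le e^{2t}$ with $t=L_\ell\eta$. Iterating from $\Delta_0=0$ yields

$$
\mathbb E\|\Delta_K\|^2\le40Q^2G_1r\,e^{2L_\ell\eta K}\,\frac{\eta^2K}{B}.
$$

Finally, $|H(\theta)|\le L_\Phi(\mathbb E\|\Delta_K\|^2)^{1/2}$ and $\sqrt{40}<7$. $\blacksquare$

### A.4 Theorem 3.1

*Proof.* Let $c:=\max\{4L_\Phi Q,\ 7L_\Phi Q\sqrt{G_1},\ 2\Phi_{\max}G_1^2\}$, and choose

$$
r=\sqrt{\eta K}\ \ \text{for (a)},\qquad
r=\left(e^{2L_\ell\eta K}\,\frac{\eta^2K}{B}\right)^{1/3}\ \ \text{for (b)}.
$$

Suppose $\|\theta-\theta_0\|=r$. If $r\le1/G_1$, the corresponding part of Lemma 2 gives $|H(\theta)|\le cr^2$. If $r>1/G_1$, then $|H(\theta)|\le2\Phi_{\max}\le cr^2$ by A8. In either case, Lemma 1 gives $\|\nabla H(\theta_0)\|\le(c+L)r$. Since $\theta_0$ was arbitrary, (a) and (b) hold with $C=c+L$.

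When $T=K$, (2) is immediate from (a). When $T=\eta K$, part (b) reads

$$
\mathcal E\le C\Big(e^{L_\ell T}T^{1/4}\,\eta^{1/4}B^{-1/2}\Big)^{2/3}\Big(\sqrt{\eta T}\Big)^{1/3}.
$$

Since $s^{2/3}t^{1/3}\le s+t$ for $s,t\ge0$, we obtain

$$
\mathcal E\le Ce^{L_\ell T}T^{1/4}\,\eta^{1/4}B^{-1/2}+C\sqrt{\eta T},
$$

which is (2). $\blacksquare$

## B Remarks on the Assumptions

The proof above does not depend on these remarks.

**Convexity removes the exponential.** A convex $L_\ell$-smooth function $f$ satisfies

$$
\|\nabla f(\phi)-\nabla f(\phi')\|^2\le L_\ell\langle\phi-\phi',\nabla f(\phi)-\nabla f(\phi')\rangle
$$

(Nesterov, 2004, Theorem 2.1.5). If $\ell$ is convex, as Thrush et al. assume, applying this to the batch loss gives $\|a_k\|^2\le L_\ell\langle\Delta_k,a_k\rangle$. For $\eta L_\ell\le1$, the two terms involving $a_k$ in (6) then have a nonpositive sum. The factor $e^{2L_\ell\eta}$ can be replaced by $1$, and the same proof gives $\mathcal E\le C(\eta^2K/B)^{1/3}$ for every $K$.

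**Metasmoothness must cover the surrogate.** Take $x\in\{0,1\}$, $\pi_\theta(1)=\frac12+\frac14\sin\theta$, $\ell(\phi,x)=-x\phi$, $\phi_0=0$ and $\eta K=1$. Put $h=\eta/B$ and $\Phi(\phi)=\frac{h}{2\pi}\sin(2\pi\phi/h)$.

Unweighted training ends in $h\mathbb Z$, where $\Phi$ has value $0$ and slope $1$. Thus $F\equiv0$, while the surrogate's gradient at $\theta_0=0$ is $KBh/4=1/4$. Apart from the Hessian bound for $F'$, the conditions used in Appendix A hold with constants independent of $\eta$ and $B$, as do convexity, A6 and A7. So that Hessian bound, which both proofs use, cannot simply be dropped from the fixed-horizon theorem.
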